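# Optimal rates for sensitivity analysis of Feynman-Kac models with unstable dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinitesimal perturbation analysis (IPA) estimates the gradient of a Feynman-Kac flow from a differentiable simulator alone, but its variance explodes when the dynamics expand. We determine how accurately this gradient can still be computed, uniformly in time. Let $\Lambda>1$ be the growth rate of the pathwise derivatives, and let $\kappa<1$ be the Lasota-Yorke coefficient of the Feynman-Kac semigroup on $C^1$. With $N$ simulator calls per time step, the minimax error is of exact order $N^{-\beta}$, where
$$\beta=\frac{\log(1/\kappa)}{2\log(\Lambda/\kappa)}.$$
This exponent involves neither the dimension nor the speed at which the flow forgets its initial condition. It is attained by an online particle algorithm of linear cost, and no adaptive algorithm improves on it. When the noise has a smoothing effect, the same algorithm attains $N^{-1/2}$, however chaotic the dynamics. The transition density is never evaluated and need not exist.

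## Introduction

Consider a Hidden Markov Model (HMM) with parameter $\theta$. The state is produced by a simulator, $X_n=F_n(X_{n-1},U_n)$, and $G_n(x)$ denotes the likelihood of the $n$-th observation given $X_n=x$. If $\eta_n$ is the filter, the log-likelihood is
$$l_n=\sum_{p=1}^n\log c_p,\qquad c_p=\int \mathbb E[G_p(F_p(x,U_p))]\,\eta_{p-1}(dx).$$
Gradient ascent on $l_n$ therefore requires the sensitivity $\nabla\eta_n$, with an error that does not grow along the data record. The same problem arises for any Feynman-Kac (F-K) flow, and we work in that setting.

Coquelin, Deguest and Munos [5] proposed to attach to each particle the pathwise derivatives of its position and of its log-weight. Their IPA estimator has linear cost and needs only the simulator and its first derivatives. They identified the growth of these two variables as the limitation of the method. For expanding dynamics this growth is exponential, even when the true sensitivity stays bounded. We ask how much of this loss is unavoidable.

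Earlier methods fall into three groups.

The first group carries derivatives along ancestral lines [2, 5]. Even for strongly mixing models, the asymptotic variance of such path-space estimators can grow linearly in time [8, 19].

The second group uses more information than the simulator provides. The backward particle method of [19] has time-uniform error $N^{-1/2}$ at cost $N^2$ [8], and it has a linear-cost version [17]. Both use the transition density and its score. Related smoothers replace the density by an estimator of it [11] or by a coupling of transitions [6]. For chaotic diffusions, the methods of [10, 16] use the explicit law of the noise to damp the tangent process.

The third group uses only the simulator. Assaraf, Jourdain, Lelièvre and Roux [1] give conditions under which the tangent process has bounded variance. Tan et al. [21] analyze a discounted estimator under stability conditions on the derivative process. Without such conditions, the standard remedy is to differentiate only the last $L$ steps [14, 15]. This balances a bias $\rho^L$, where $\rho$ is the mixing rate, against a noise $\Lambda^L/\sqrt N$ [3]. The resulting exponent tends to zero as $\rho\to1$.

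The aim of this work is to find the optimal rate in the simulator-only setting. We prove three results.

1. An online algorithm of cost $O(N)$ per step has time-uniform error $O(N^{-\beta})$ (Theorem 1). The mixing rate affects only the constant.
2. If the noise is smoothing, the error is $O(N^{-1/2})$ for every $\Lambda$ (Theorem 2). This is the rate of [8], obtained for $C^1$ test functions with no density, no score and no contraction.
3. Under the assumptions of Theorem 1, no algorithm does better than $N^{-\beta}$, even with adaptive calls and common random numbers (Theorem 3).

We know of no earlier time-uniform $N^{-1/2}$ bound for a simulator-only method with exploding pathwise derivatives, nor of a matching lower bound for this problem.

The algorithm periodically projects the tangent particles on a coarse grid, where opposite contributions cancel. Cancellation on a grid is known as particle merging [1] or annihilation [22], and by itself it leaves a discretization bias. We keep the projection error as a population of particles, propagate it, project it again, and discard it only after a fixed number of rounds. This expansion is of Mori-Zwanzig type [4], and its effect on the bias resembles higher-order corrections in statistics [20]. Controlling a discretization through a Lasota-Yorke inequality is classical [13]. The lower bound hides a broadcast process on a tree [9] inside the simulator.

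Section 1 sets up the problem. Section 2 gives the algorithm and proves the three theorems. Section 3 applies them to HMMs. Auxiliary results are proved in the Appendix.

## Notations

The state space is the torus $E=\mathbb R^d/\mathbb Z^d$. The parameter ranges over an open interval, and a vector parameter is treated one coordinate at a time. Unless stated otherwise, everything is evaluated at a fixed reference value of $\theta$.

- As in [5], $\nabla$ is the derivative in $\theta$ and a prime is the derivative in the state.
- For a vector, $|z|=\sum_i|z_i|$. Matrices carry the induced norm.
- $\|f\|_{C^1}=\max(\|f\|_\infty,\max_i\|\partial_if\|_\infty)$. The operator norm on $C^1(E)$ is $\|T\|$, and the dual norm is $\|\sigma\|_*$. We write $(\sigma T)(f)=\sigma(Tf)$.
- $\|\cdot\|_q$ is the $L^q$ norm of a random variable, with $2\le q<\infty$. For a random linear functional, $[\sigma]_q=\sup\{\|\sigma(f)\|_q:\|f\|_{C^1}\le1\}$. Thus $[\sigma T]_q\le\|T\|\,[\sigma]_q$ for deterministic $T$.
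- $C$ is a constant that may depend on $q$, $d$ and the constants in the assumptions, but never on $N$ or on time indices.

We use the Marcinkiewicz-Zygmund inequality in the following form. If $\xi_1,\dots,\xi_N$ are i.i.d. given $\mathcal F$, then
$$\Big\|\frac1N\sum_i\xi_i-\mathbb E[\xi_1\mid\mathcal F]\Big\|_q\le CN^{-1/2}\|\xi_1\|_q.\tag{1}$$

## 1 F-K models and gradients of F-K flows

### 1.1 Feynman-Kac models

Let $X_0\sim\eta_0$ and $X_n=F_n(X_{n-1},U_n)$, where the $U_n$ are independent with law $\nu$. Neither $\eta_0$ nor $\nu$ depends on $\theta$. A parameter in the initial law can be absorbed in $F_1$. Given potentials $G_n$, define
$$Q_nf(x)=\mathbb E[(G_nf)(F_n(x,U_n))],\qquad c_n=\eta_{n-1}(Q_n1),\qquad P_n=Q_n/c_n,\qquad \eta_n=\eta_{n-1}P_n.$$
For $p\le n$, put
$$P_{p,n}=P_{p+1}\cdots P_n,\qquad D_{p,n}f=P_{p,n}(f-\eta_n(f)).$$
Since $\eta_kD_{k,n}=0$, we have
$$P_{p,k}D_{k,n}=D_{p,k}D_{k,n}=D_{p,n},\qquad p\le k\le n.\tag{2}$$

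**Assumption 1 (Regularity).** The maps $F_n(\cdot,u)$ and $G_n$ are $C^1$ in $(\theta,x)$. There are finite constants $B$ and $b_q$, $q\ge2$, such that for all $n,\theta,x$,
$$B^{-1}\le G_n,\qquad \|G_n\|_{C^1}\le B,\qquad|\nabla G_n|\le B,\qquad \big\||F_n'(x,U_n)|+|\nabla F_n(x,U_n)|\big\|_q\le b_q.$$

These bounds give the uniform integrability needed to differentiate under the expectations below. They also give $\|P_n\|\le C$.

**Assumption 2 (Forgetting).** There is $\rho\in(0,1)$ such that, for all $p\le n$ and bounded $f$,
$$B^{-1}\le P_{p,n}1\le B,\qquad\|D_{p,n}f\|_\infty\le B\rho^{n-p}\|f\|_\infty.$$

For potentials bounded above and below, Assumption 2 follows from the usual mixing condition [7, Section 4.3]. That condition asks that, for some $m_0$ and $\epsilon>0$, the $m_0$-step transition kernels of the chain satisfy $M_{p,p+m_0}(x,\cdot)\ge\epsilon M_{p,p+m_0}(y,\cdot)$ for all $p,x,y$.

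### 1.2 Interacting particle method (IPM)

Set $\eta_0^N=\eta_0$. At time $n$, draw $N$ independent pairs $(x_i,u_i)$ from $\eta_{n-1}^N\otimes\nu$, and define
$$y_i=F_n(x_i,u_i),\qquad c_n^N=\frac1N\sum_iG_n(y_i),\qquad \eta_n^N=\frac1{Nc_n^N}\sum_iG_n(y_i)\delta_{y_i}.\tag{3}$$
Under Assumptions 1 and 2 we have the classical bounds
$$\|\eta_n^N(f)-\eta_n(f)\|_q\le CN^{-1/2}\|f\|_\infty,\qquad\|c_n^N-c_n\|_q\le CN^{-1/2}.\tag{4}$$
Their short proof is recalled in Proposition 2.

### 1.3 Gradient of the F-K flow

Write $\zeta_n(f)=\nabla[\eta_n(f)]$ for $f\in C^1(E)$. With $y=F_n(x,U_n)$, we have
$$\nabla Q_nf(x)=\mathbb E\big[(\nabla G_n(y)+G_n'(y)\nabla F_n(x,U_n))f(y)+G_n(y)f'(y)\nabla F_n(x,U_n)\big].$$
Put $s_n(f)=\eta_{n-1}(\nabla Q_nf)/c_n$. The quotient rule gives $\zeta_n=\zeta_{n-1}D_{n-1,n}+s_nD_{n,n}$. Since $\zeta_0=0$,
$$\zeta_n=\sum_{p=1}^ns_pD_{p,n}.\tag{5}$$

Two rates govern the estimation of this sum. For the chain started from $x$ at time $p$, let $J_{p,n}=\partial X_n/\partial x$ and $W_{p,n}=\prod_{k=p+1}^nG_k(X_k)/c_k$.

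**Assumption 3 (The two rates).** There are $0<\kappa<1<\Lambda$ such that, for all $p\le n$, $x$ and $f$,
$$\mathbb E_{p,x}\big[W_{p,n}|J_{p,n}|\big]\le B\Lambda^{n-p},\tag{6}$$
$$\|P_{p,n}f\|_{C^1}\le B\kappa^{n-p}\|f\|_{C^1}+B\|f\|_\infty.\tag{7}$$

Inequality (6) involves only a first moment, and it always holds with $\Lambda=\max(2,B^2b_2)$.

The Lasota-Yorke inequality (7) holds for some $\kappa<1$ if and only if $\|D_{p,n}\|$ decays exponentially (Proposition 1). So Assumption 3 says precisely that the linearized flow is exponentially stable. The coefficient $\kappa$ measures how fast fine oscillations are damped. For a homogeneous Markov chain it bounds the essential spectral radius on $C^1$ [12], and it can be far smaller than $\rho$.

The following condition is an alternative to Assumption 3. It implies (7) for every $\kappa>0$, with a constant depending on $\kappa$.

**Assumption 4 (Smoothing).** There are $m_0\ge1$ and $\alpha\in(0,1]$ such that, for all $p$ and $f$,
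$$\|P_{p,p+m_0}f\|_{C^1}\le B\|f\|_\infty^\alpha\|f\|_{C^1}^{1-\alpha}.$$

## 2 Optimal methods for gradient estimation of F-K flows

### 2.1 Tangent particles and the coarse grid

A *point particle* is a triple $(x,r,z)\in E\times\mathbb R\times\mathbb R^d$. It represents the functional $f\mapsto rf(x)+f'(x)z$. We write $v=(r,z)$ and call $|v|=|r|+|z|$ its mass. IPA moves the particle to $y=F_n(x,u)$ and replaces $v$ by
$$A_n(x,u)v=\big(G_n(y)r+G_n'(y)F_n'(x,u)z,\;G_n(y)F_n'(x,u)z\big).$$
Averaged over $u$, the new particle represents $f\mapsto rQ_nf(x)+(Q_nf)'(x)z$.

Let $1/h\ge3$ be an integer and let $\Gamma=h\mathbb Z^d/\mathbb Z^d$. For $y\in\Gamma$, define
$$\psi_y(x)=\prod_i\psi\Big(\frac{x_i-y_i}h\Big),\qquad\psi(t)=\cos^2(\pi t/2)\mathbf 1_{|t|\le1},$$
with differences taken in $[-\frac12,\frac12)$. These functions form a $C^1$ partition of unity. Put
$$\Pi f=\sum_{y\in\Gamma}f(y)\psi_y,\qquad\Delta=I-\Pi.$$

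For a grid edge $e$ from $y$ to $y+h\mathbf e_i$, let $e(f)=(f(y+h\mathbf e_i)-f(y))/h$. This is the average of $\partial_if$ over the edge. The *edge particle* $we$ is the particle with $v=(0,w\mathbf e_i)$ whose position is spread uniformly over $e$. Its mass is $|w|$.

A *cloud* $\sigma$ is a finite list of particles. We write $\sigma(f)$ for the sum of their functionals and $|\sigma|$ for the sum of their masses, so that $\|\sigma\|_*\le|\sigma|$. Clouds are added by concatenation, and scalars act on $v$. The difficulty with IPA is that $|\sigma|$ can be exponentially larger than $\|\sigma\|_*$.

Proposition 3 provides two operations.

- **Projection.** If $\sigma$ consists of point particles, then $\sigma\Pi$ is represented by a cloud of mass at most $\frac\pi2|\sigma|$, with at most $C$ times as many particles.
- **Compression.** Let $a(f)=\sum_{y\in\Gamma}a_yf(y)$ with $a(1)=0$. A minimum-cost flow on the grid represents $a$ by edge particles with the least possible mass, denoted $\operatorname{cost}(a)$. It satisfies
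$$\|a\|_*\le\operatorname{cost}(a)\le2d\|a\|_*.\tag{8}$$

### 2.2 The estimator

Choose a period $m$ and a number of rounds $\ell$. Put
$$L=m\ell,\qquad N_k=\lceil N\Lambda^{k-L}\rceil,\quad 1\le k\le L.$$
At each time $p\ge1$ a cloud is born, which we call a *cohort*. Its state at time $n$ is $\sigma_{p,n}$, and it lives for $L$ steps. Cohorts with $p\le0$ are empty. Stage $n$ of the algorithm is as follows.

1. **Filter.** Perform (3). Let $s_n^N$ be the cloud of the $N$ particles located at the $y_i$, with
$$v_i=\frac1{Nc_n^N}\big(\nabla G_n(y_i)+G_n'(y_i)\nabla F_n(x_i,u_i),\;G_n(y_i)\nabla F_n(x_i,u_i)\big).$$

2. **Selection and prediction.** For each $p$ with age $k=n-p\in\{1,\dots,L\}$, draw $N_k$ independent particles from $\sigma_{p,n-1}$, with probabilities proportional to their masses. An edge particle receives a uniform position on its edge. Rescale each drawn particle to mass $|\sigma_{p,n-1}|/N_k$. Move it, with a fresh $u\sim\nu$, to
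$$\big(F_n(x,u),\,A_n(x,u)v/c_n^N\big).$$
Call the resulting cloud $\tilde\sigma_{p,n}$. A cloud of zero mass stays empty.

3. **Projection.** If $m$ does not divide $k$, set $\sigma_{p,n}=\sigma^\circ_{p,n}=\tilde\sigma_{p,n}$. Otherwise set
$$\sigma^\circ_{p,n}=\tilde\sigma_{p,n}-\tilde\sigma_{p,n}(1)\,\eta_n^N,\qquad\sigma_{p,n}=\sigma^\circ_{p,n}-\sigma^\circ_{p,n}\Pi.$$

4. **Birth.** Compress the grid functional
$$a_n=\sum_{j=1}^\ell\sigma^\circ_{n-jm,n}\Pi,$$
which satisfies $a_n(1)=0$. If $\operatorname{cost}(a_n)\le N$, set $\sigma_{n,n}=s_n^N+a_n$, using the compressed cloud. Otherwise set $\sigma_{n,n}=s_n^N$.

5. **Output.** Discard $\sigma_{n-L,n}$. With $\Sigma_n=\sum_{n-L<p\le n}\sigma_{p,n}$, return
$$\zeta_n^N(f)=\Sigma_n\big(f-\eta_n^N(f)\big).$$

Arithmetic operations, random draws, and evaluations of $F_n$, $G_n$ and their first derivatives each have unit cost.

**Theorem 1 (Time-uniform rate for unstable dynamics).** *Under Assumptions 1, 2 and 3, the parameters $m,\ell,h$ can be chosen so that the algorithm uses $O(N)$ operations per step and $O(N)$ memory, and for every $q\ge2$, $N\ge1$ and $f\in C^1(E)$,*
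$$\sup_{n\ge1}\big\|\zeta_n^N(f)-\nabla\eta_n(f)\big\|_q\le CN^{-\beta}\|f\|_{C^1},\qquad\beta=\frac{\log(1/\kappa)}{2\log(\Lambda/\kappa)}.$$

**Theorem 2 (Monte Carlo rate under smoothing).** *Under Assumptions 1, 2 and 4, the same conclusion holds with $N^{-1/2}$ in place of $N^{-\beta}$. Moreover, the lifetime $L$ does not depend on $N$.*

### 2.3 Proof of Theorems 1 and 2

By Proposition 1, Assumption 3 holds in both cases, and $\|D_{p,n}\|\le C_0\varrho^{n-p}$ for some $\varrho<1$. By Proposition 3, $\|\Pi\|\le\pi/2$ and $\|\Delta\|\le3$. Fix $m_*$ such that
$$\pi d\sum_{j\ge1}(3C_0\varrho^{m_*})^j\le\tfrac12.\tag{9}$$
Define
$$\varepsilon=\Lambda^LN^{-1/2},\qquad\delta=\sup_p\|D_{p,p+m}\Delta\|.$$

We first analyze the algorithm for any parameters satisfying
$$m\ge m_*,\qquad h^{-d-1}\varepsilon\le C_1N^{-\gamma},\tag{10}$$
where $\ell$, $C_1$ and $\gamma>0$ are fixed. Constants may depend on these three numbers, but not on $m$ or $h$. From (10) and the definition of $N_k$,
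$$L\le C\log(2N),\qquad\sum_{k=1}^LN_k\le CN,\qquad\sum_{k=1}^L\Lambda^kN_k^{-1/2}\le C\varepsilon\le C.\tag{11}$$

The cost is then linear. At each stage at most $\ell$ cohorts are projected, each gaining $O(N)$ particles, and the newborn cohort has $O(N)$ particles. Multinomial sampling costs the length of the list plus the number of draws. The grid has $K=h^{-d}\le CN^{1/2-\gamma}$ nodes, so compression costs $O(K^2\log^2K)=O(N)$.

Let
$$u_q=\sup_p\big\||\sigma_{p,p}|\big\|_q.$$
Assumption 1 gives $\||s_p^N|\|_q\le C$. The threshold in step 4 therefore ensures that $u_q\le C+N$.

**Lemma 1 (Growth of a cohort).** *For $0\le k\le L$, we have $\||\sigma_{p,p+k}|\|_q\le C\Lambda^ku_{2q}$.*

*Proof.* Along the chain started from $x$ at time $t$,
$$\frac{A_n\cdots A_{t+1}(r,z)}{c_n\cdots c_{t+1}}=W_{t,n}\Big(r+\sum_{k=t+1}^n\frac{G_k'}{G_k}(X_k)J_{t,k}z,\;J_{t,n}z\Big).$$
Let $H_{t,n}(x,v)$ be the expected norm of this vector. By the Markov property, Assumption 2 and (6),
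$$\mathbb E_{t,x}[W_{t,n}|J_{t,k}|]=\mathbb E_{t,x}[W_{t,k}|J_{t,k}|\,P_{k,n}1(X_k)]\le B^2\Lambda^{k-t}.$$
Since $\Lambda>1$, it follows that $H_{t,n}(x,v)\le C\Lambda^{n-t}|v|$. Also, $H_{t,n}$ is positively homogeneous in $v$.

Fix $p$ and put $Z_t=\prod_{k=p+1}^tc_k^N/c_k$. Steps 2 and 3 commute with multiplication by positive scalars. Hence the cohort multiplied by $Z_t$ evolves by the same rules, with $c_t$ in place of $c_t^N$.

Consider one period, starting at $p'=p+jm$ with $0\le j<\ell$. Set $\bar\sigma_{p'}=Z_{p'}\sigma_{p,p'}$, and $\bar\sigma_t=Z_t\tilde\sigma_{p,t}$ for $p'<t\le p'+m$. Fix $n\le p'+m$. For $p'\le t\le n$, let $Y_t$ be the sum of $H_{t,n}$ over the particles of $\bar\sigma_t$, averaged along the edge for an edge particle.

Selection preserves the expected sum of any positively homogeneous function of $v$. Thus $(Y_t)$ is a martingale, with
$$Y_{p'}\le C\Lambda^{n-p'}|\bar\sigma_{p'}|,\qquad Y_n=|\bar\sigma_n|.$$
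By (1) and the moment bounds on $A_t$,
$$\|Y_t-Y_{t-1}\|_q\le C\Lambda^{n-t}N_{t-p}^{-1/2}\big\||\bar\sigma_{t-1}|\big\|_q.$$
The numbers $\mu_t=\Lambda^{p'-t}\||\bar\sigma_t|\|_q$ therefore satisfy
$$\mu_n\le C\mu_{p'}+C\sum_{t=p'+1}^nN_{t-p}^{-1/2}\mu_{t-1}.$$
Gronwall's lemma and (11) give $\mu_n\le C\mu_{p'}$. Step 3 multiplies the mass by at most $2(1+\pi/2)<6$, and there are $\ell$ periods. Hence
$$\big\|Z_{p+k}|\sigma_{p,p+k}|\big\|_q\le C\Lambda^ku_q.$$

It remains to remove $Z_{p+k}$. By (4), for every $r\ge2$, all its factors exceed $1-1/(2L)$ outside an event of probability at most $C_rL^{r+1}N^{-r/2}$. When they do, $Z_{p+k}^{-1}\le2$. In every case $Z_{p+k}^{-1}\le B^{2L}\le(2N)^C$. Taking $r$ large gives $\|Z_{p+k}^{-1}\|_{2q}\le C$, and the Cauchy-Schwarz inequality concludes. □

Define the local errors
$$\mathcal E_{p,n}=\begin{cases}\sigma^\circ_{p,n}-\sigma_{p,n-1}D_{n-1,n}&\text{if $m$ divides $n-p$},\\ \sigma^\circ_{p,n}-\sigma_{p,n-1}P_n&\text{otherwise}.\end{cases}$$

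**Lemma 2 (Local errors).** *We have $[s_n^N-s_n]_q\le CN^{-1/2}$. For $k=n-p\in\{1,\dots,L\}$,*
$$[\tilde\sigma_{p,n}-\sigma_{p,n-1}P_n]_q+[\mathcal E_{p,n}]_q\le C\Lambda^kN_k^{-1/2}u_{4q}.$$

*Proof.* Let $\|f\|_{C^1}\le1$. Given the past, $c_n^Ns_n^N(f)$ is an average of $N$ i.i.d. variables with bounded moments and mean $\eta_{n-1}^N(\nabla Q_nf)$. Since $\|\nabla Q_nf\|_\infty\le C$, the first claim follows from (1) and (4).

Similarly, $c_n^N\tilde\sigma_{p,n}(f)$ is an average of $N_k$ conditionally i.i.d. variables. Their conditional mean is $\sigma_{p,n-1}(Q_nf)$, and their conditional $L^q$ norms are at most $C|\sigma_{p,n-1}|$. By (1), the sampling error is at most $CN_k^{-1/2}\||\sigma_{p,n-1}|\|_q$. By (4) and Cauchy-Schwarz, dividing by $c_n^N$ instead of $c_n$ adds at most $CN^{-1/2}\||\sigma_{p,n-1}|\|_{2q}$.

At a projection time,
$$\mathcal E_{p,n}=(\tilde\sigma_{p,n}-\sigma_{p,n-1}P_n)D_{n,n}-\tilde\sigma_{p,n}(1)(\eta_n^N-\eta_n),$$
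and the last term is again at most $CN^{-1/2}\||\sigma_{p,n-1}|\|_{2q}$. Now use $N_k\le N$ and Lemma 1. □

At a projection time $n=p+jm$, the definitions give
$$\sigma^\circ_{p,n}=\sigma_{p,n-m}D_{n-m,n}+\sum_{t=n-m+1}^{n-1}\mathcal E_{p,t}D_{t,n}+\mathcal E_{p,n},\qquad\sigma_{p,n}=\sigma^\circ_{p,n}\Delta.$$
Iterating this identity $j\le\ell$ times, and using Lemma 2 and (11), we obtain
$$\sigma^\circ_{p,p+jm}=\sigma_{p,p}S_{p,j}+\mathcal R_{p,j},\qquad[\mathcal R_{p,j}]_q\le C\varepsilon u_{4q},\tag{12}$$
where
$$S_{p,j}=D_{p,p+m}\,\Delta\,D_{p+m,p+2m}\,\Delta\cdots\Delta\,D_{p+(j-1)m,p+jm}.$$

The next lemma is the main step. The mass of each cohort may grow by a factor $\Lambda^L$, but this growth is not passed on to the cohorts born from it.

**Lemma 3 (Mass at birth).** *For every $q$, we have $u_q\le C$ and $\sup_n\|\operatorname{cost}(a_n)\|_q\le C$.*

*Proof.* For any random functional $\mathcal R$, we have $\|\mathcal R\Pi\|_*\le\sum_{y\in\Gamma}|\mathcal R(\psi_y)|$. Since $\|\psi_y\|_{C^1}\le2/h$,
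$$\big\|\,\|\mathcal R\Pi\|_*\big\|_q\le2h^{-d-1}[\mathcal R]_q.$$
Moreover $\|S_{p,j}\Pi\|\le\frac\pi2(3C_0\varrho^m)^j$. Insert (12) in the definition of $a_n$. By (8), (9) and (10),
$$\|\operatorname{cost}(a_n)\|_q\le\tfrac12u_q+CN^{-\gamma}u_{4q}.\tag{13}$$
Now $|\sigma_{n,n}|\le|s_n^N|+\operatorname{cost}(a_n)$, and $u_q$ is finite. Consequently, for every $q$,
$$u_q\le C_q(1+N^{-\gamma}u_{4q}).$$
Apply this inequality $i=\lceil1/\gamma\rceil$ times and use $u_{4^iq}\le C+N$. This gives $u_q\le C$. The second claim follows from (13). □

**Lemma 4 (Global error).** *Under (10), for every $n$,*
$$[\Sigma_nD_{n,n}-\zeta_n]_q+[\zeta_n^N-\zeta_n]_q\le C(\varepsilon+\delta^\ell).$$

*Proof.* Let $a_t^\dagger=a_t\mathbf 1\{\operatorname{cost}(a_t)>N\}$ be the part rejected in step 4. By (8) and Lemma 3,
$$[a_t^\dagger]_q\le N^{-1}\|\operatorname{cost}(a_t)\|_{2q}^2\le C/N.$$
The operator $S_{p,\ell}\Delta$ is a product of $\ell$ factors of the form $D_{k,k+m}\Delta$. By (12) and Lemma 3, the discarded cohort satisfies
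$$[\sigma_{t-L,t}]_q\le C(\delta^\ell+\varepsilon).$$

Whatever step 3 removes from the cohorts goes into $a_t$. So, as functionals,
$$\Sigma_t=s_t^N+\sum_{p=t-L}^{t-1}\sigma^\circ_{p,t}-\sigma_{t-L,t}-a_t^\dagger.$$
Compose with $D_{t,n}$ and use (2):
$$\Sigma_tD_{t,n}-\Sigma_{t-1}D_{t-1,n}=\Big(s_t^N+\sum_{p=t-L}^{t-1}\mathcal E_{p,t}-\sigma_{t-L,t}-a_t^\dagger\Big)D_{t,n}.$$
Summing over $t$ and subtracting (5) yields
$$\Sigma_nD_{n,n}-\zeta_n=\sum_{t=1}^n\Big(s_t^N-s_t+\sum_{p=t-L}^{t-1}\mathcal E_{p,t}-\sigma_{t-L,t}-a_t^\dagger\Big)D_{t,n}.$$
By Lemmas 2 and 3 and (11), each parenthesis has $[\cdot]_q$ norm at most $C(\varepsilon+\delta^\ell)$. Since $\sum_t\|D_{t,n}\|\le C$, the first bound follows.

Finally, $\zeta_n^N-\Sigma_nD_{n,n}=\Sigma_n(1)(\eta_n-\eta_n^N)$. Lemmas 1 and 3 give $\|\Sigma_n(1)\|_{2q}\le C\Lambda^L$. By (4), this difference is at most $C\varepsilon$. □

*Proof of Theorem 1.* Choose
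$$\ell=d+2,\qquad m=\max\Big(m_*,\Big\lceil\frac{\log N}{2\ell\log(\Lambda/\kappa)}\Big\rceil\Big),\qquad1/h=\lceil3\kappa^{-m}\rceil.$$
Then $(\Lambda/\kappa)^L\asymp\sqrt N$, so $\varepsilon\asymp\kappa^L\asymp N^{-\beta}$. It follows that $h^{-d-1}\varepsilon\asymp N^{-\beta/(d+2)}$, and (10) holds.

Proposition 3 gives $\|\Delta f\|_\infty\le dh\|f\|_{C^1}$. Applying (7) to $\Delta f-\eta_{p+m}(\Delta f)$, we get $\delta\le C(\kappa^m+h)\le C\kappa^m$. Thus $\delta^\ell\le C\kappa^L$, and Lemma 4 concludes. □

*Proof of Theorem 2.* Choose
$$m=\max(m_0,m_*),\qquad\ell=\lceil(2d+2)/\alpha\rceil,\qquad1/h=\lceil3N^{1/(4d+4)}\rceil.$$
Now $L$ is constant, so $\varepsilon\le CN^{-1/2}$ and (10) holds with $\gamma=1/4$. Apply Assumption 4 to the last $m_0$ steps of $D_{p,p+m}\Delta$. This gives $\delta\le Ch^\alpha$, hence $\delta^\ell\le CN^{-1/2}$. Lemma 4 concludes. □

### 2.4 A matching lower bound

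We now specify what an arbitrary simulator-only method may do. For each time $t$ there are independent seeds $U_t^1,U_t^2,\dots$ with law $\nu$, which are not observed directly. A *call* specifies $(t,i,\theta,x)$ and returns the values of $F_t$, $F_t'$ and $\nabla F_t$ at $(\theta,x,U_t^i)$.

Calls may be randomized, adaptive and made in any order. Seeds may be reused at different states and parameters. The initial law and the potentials are known. A method has *budget $N$* if it calls each $F_t$ at most $N$ times. This covers IPA, truncation, and finite differences with common random numbers. The algorithm of Theorem 1 has budget $CN$.

**Theorem 3 (Optimality of the rate).** *Let $d\ge1$, $0<\kappa<1<\Lambda$ and $0<\rho<1$. Let $f(x)=\sin(2\pi x_1)/(2\pi)$. For every $N$ there is a time $n\le C\log(2N)$ with the following property. For every estimator $\hat\zeta$ with budget $N$, there is a model satisfying Assumptions 1, 2 and 3, with $B=2/(\rho\kappa)$ and $b_q=\Lambda+1$, for which*
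$$\mathbb E\big|\hat\zeta-\nabla\eta_n(f)\big|\ge\frac\kappa{128}(32N)^{-\beta}.$$
*The model can be taken with $G_t\equiv1$ and with transition densities between $1/2$ and $3/2$.*

*Proof.* We take $d=1$. In higher dimension, the other coordinates are redrawn uniformly at each step. The reference parameter is $\theta=0$, $\eta_0$ is uniform, and $G_t\equiv1$.

Put $\tau=\kappa/\Lambda$. Let $L\ge1$ be the least integer with $N\tau^{2L}\le1/32$. Set $n=L+2$ and $\epsilon=\min(\rho,1/(16L))$. Since $\tau^{2\beta}=\kappa$, the minimality of $L$ gives
$$\kappa^L\ge\kappa(32N)^{-\beta}.\tag{14}$$

*Step 1: cells and labels.* For $t=1,\dots,L+1$, divide the circle into $K_t$ equal intervals, the *cells of level $t$*. In each cell choose a closed central subinterval of relative length $1-\epsilon$, called its *plateau*. Let $\chi_t:E\to[0,1]$ be $C^1$, equal to $1$ on the plateaus and to $0$ near the endpoints of the cells.

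These objects are chosen in increasing order of $t$. Start from $w_1=1$. Given $w_t$, take $K_t$ so large that
$$\frac{2N^2}{w_tK_t}\le\frac1{8(L+1)}.\tag{15}$$
Then choose $\chi_t$, and choose $w_{t+1}\in(0,1]$ with $w_{t+1}\|\chi_t'\|_\infty\le1$.

The model depends on a sign $\omega$ and on one sign per cell, called its *label*. Write $\omega_t(x)$ for the label of the level-$t$ cell containing $x$.

Next choose, in decreasing order of $t$, $C^1$ functions $\varphi_t$ supported in the plateaus, with
$$|\varphi_t'|\le1,\qquad\int(\varphi_t')^2\ge1-2\epsilon.$$
A rapidly oscillating smoothed sawtooth has these properties, with $\|\varphi_t\|_\infty$ as small as we wish. Put $g_t=\omega_t\varphi_t$, which is $C^1$. We require $\|\varphi_{L+1}\|_\infty\le1/6$ and, for $2\le t\le L+1$,
$$|g_t'(y+s)-g_t'(y)|\le\epsilon\quad\text{whenever }|s|\le\Lambda\|\varphi_{t-1}\|_\infty.\tag{16}$$
There are finitely many labelings, so uniform continuity lets us impose (16) for all of them at once.

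*Step 2: the simulator.* Below, $Y$ is uniform on the circle and each $\xi$ is a random sign.

- At time $1$, let $F_1=Y+\theta\xi$, where $\mathbb E[\xi\mid Y]=\omega g_1'(Y)$.
- At time $t\in\{2,\dots,L+1\}$, the seed produces $Y$ and one pair $(H_j,\xi_j)$ for each cell $j$ of level $t-1$. Given $Y$, the pairs are independent, $H_j$ is uniform on $[0,w_t]$, and
$$\mathbb E[\xi_j\mid Y,H_j]=\tau\,\omega_{t-1}(j)\,g_t'(Y+H_j).$$
For $x$ in cell $j$, let
$$F_t(x,U_t)=Y+H_j\chi_{t-1}(x)+\Lambda\xi_j\varphi_{t-1}(x).$$
- At time $n$, let $F_n(x,U_n)=V+g_{L+1}(x)$, where $V$ has density $1+\frac12\cos2\pi v$.
- At later times the state is redrawn uniformly.

All these variables can be generated measurably from a uniform seed, so $\nu$ does not depend on the labels.

*Step 3: the assumptions.* The maps are $C^1$, and $|F_t'|\le\Lambda$ because $\chi_{t-1}'$ vanishes on the plateaus. This gives Assumption 1 and (6).

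Let $2\le t\le L+1$. If $x$ is outside the plateaus, $F_t(x,U_t)$ is uniform. If $x$ is in the plateau of cell $j$, condition on the uniform variable $Y+H_j$. In both cases, with $s=\Lambda g_{t-1}(x)$,
$$P_t\phi(x)=\int\phi+\frac\tau2\int g_t'(y)\big(\phi(y+s)-\phi(y-s)\big)\,dy.$$
By (16), the transition density is within $\epsilon$ of $1$. Differentiating in $x$ gives
$$(P_t\phi)'(x)=\kappa\,g_{t-1}'(x)\int\phi'(y)\,\frac{g_t'(y-s)+g_t'(y+s)}2\,dy.\tag{17}$$
Hence every step other than step $n$ multiplies the oscillation of a function by at most $\rho$, and the supremum of its derivative by at most $\kappa$. Step $n$ increases neither. Assumption 2 and (7) follow, with the stated $B$.

*Step 4: the size of the gradient.* We have $(P_nf)'=\frac14\cos(2\pi g_{L+1})\,g_{L+1}'$. By (17) and downward induction,
$$(P_{t,n}f)'=\kappa^{L+1-t}k_t\,g_t',$$
where $\frac18\le k_{L+1}\le\frac14$ and
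$$k_{t-1}(x)=\int k_t(y)g_t'(y)\frac{g_t'(y-s)+g_t'(y+s)}2\,dy.$$
If $0\le k_t\le\frac14$, then $k_{t-1}\le\frac14$, and (16) gives
$$\min k_{t-1}\ge(1-2\epsilon)\min k_t-\epsilon/4\ge\min k_t-\epsilon.$$
Thus $k_1\ge\frac18-L\epsilon\ge\frac1{16}$. Only $F_1$ depends on $\theta$, so
$$\omega\,\nabla\eta_n(f)=\kappa^L\int k_1(g_1')^2\ge\kappa^L/32.\tag{18}$$
It remains to show that $\omega$ cannot be guessed reliably.

*Step 5: the calls reveal a forest.* Draw $\omega$ and all labels independently and uniformly. By conditioning on its internal randomness, we may suppose that the method is deterministic. We give it more information than it asks for:

- a call to $F_1$ reveals $(Y,\xi)$;
- a call to $F_t$ in cell $j$, for $2\le t\le L+1$, reveals $(Y,H_j,\xi_j)$;
- a call to $F_n$ reveals $V$ and the label of the cell containing $x$.

Repeating the same time, seed and cell gives nothing new. Calls at times after $n$ carry no information on the signs.

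Form a graph whose vertices are the cells and a root carrying the sign $\omega$. A new call to $F_1$ creates an edge from the root to the level-$1$ cell containing $y=Y$. A new call to $F_t$ in cell $j$, for $2\le t\le L+1$, creates an edge from $j$ to the level-$t$ cell containing $y=Y+H_j$.

Call such a call *bad* if the cell containing $y$ was involved in an earlier call. At most $2N$ cells of level $t$ are ever involved. Given the signs and the past, $y$ has density at most $1/w_t$. This remains true for a reused seed, because $H_j$ is new. By (15), the probability that any bad call occurs is at most $1/8$.

Let $\mathcal T$ be the transcript, stopped at the first bad call before its $\xi$ is revealed. Until then each new edge ends at a previously isolated vertex, so the graph is a forest. The calls are functions of the past, and the conditional laws of the new variables $Y,H_j,V$ do not involve the signs. Therefore the posterior law of the signs is proportional to
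$$\prod_{\text{edges }e=\{i,i'\}}(1+\tau_e\omega_i\omega_{i'})\times\mathbf 1\{\text{the revealed labels have their observed values}\}.\tag{19}$$
Here $|\tau_e|\le1$ for edges at the root. For every other edge, $\tau_e=\tau\xi_j\varphi_t'(y)$, so $|\tau_e|\le\tau$.

*Step 6: the information on $\omega$.* Apply the chain rule to the mutual information $I(\omega;\mathcal T)$.

A call that creates an edge contributes zero. Its positions are conditionally independent of the signs. The label of its new endpoint is uniform and independent of the other signs, so its $\xi$ is a fair coin, conditionally independent of $\omega$. A bad call reveals only positions and also contributes zero.

A call to $F_n$ reveals a label of level $L+1$. Any path from the root to that level contains at least $L$ edges with $|\tau_e|\le\tau$. By Proposition 4 applied to (19), this call contributes at most $\tau^{2L}$, whatever the history. Hence
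$$I(\omega;\mathcal T)\le N\tau^{2L}\le1/32.$$

By Pinsker's inequality, any guess of $\omega$ based on $\mathcal T$ is right with probability at most $1/2+1/8$. Allowing for bad calls, $\mathbb P(\omega\hat\zeta>0)\le3/4$. By (18), the error averaged over the signs is at least $\kappa^L/128$. Some choice of signs gives at least this error, and (14) concludes. □

## 3 Applications and remarks

### 3.1 Application to gradient evaluation in HMMs

The algorithm estimates the increments of $\nabla l_n$ at no extra cost. Define
$$I_n^N=s_n^N(1)+\sum_{p=n-L}^{n-1}\big(\tilde\sigma_{p,n}(1)-\sigma_{p,n-1}(1)\big).$$

**Corollary 1 (Gradient of the log-likelihood).** *Let $r_N=N^{-\beta}$ in the setting of Theorem 1, and $r_N=N^{-1/2}$ in that of Theorem 2. Then*
$$\sup_n\|I_n^N-\nabla\log c_n\|_q\le Cr_N,\qquad\sup_n\frac1n\Big\|\sum_{p=1}^nI_p^N-\nabla l_n\Big\|_q\le Cr_N.$$

*Proof.* We have $\nabla\log c_n=s_n(1)+\zeta_{n-1}(P_n1)$ and $D_{n-1,n-1}P_n1=P_n1-1$. The error of $I_n^N$ is therefore
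$$(s_n^N-s_n)(1)+\sum_p(\tilde\sigma_{p,n}-\sigma_{p,n-1}P_n)(1)+(\Sigma_{n-1}D_{n-1,n-1}-\zeta_{n-1})(P_n1).$$
Apply Lemmas 2, 3 and 4. □

For a fixed homogeneous HMM, the usual strong mixing condition already brings the exponent arbitrarily close to $1/2$. No smoothness of the density is needed.

**Corollary 2 (Strongly mixing HMMs).** *Suppose that Assumption 1 holds, that $F_n=F$ does not depend on $n$, and that the transition kernel has a Lebesgue density bounded above and below by positive constants. Then, for every $\epsilon>0$, the conclusions of Theorem 1 and Corollary 1 hold with rate $N^{-1/2+\epsilon}$.*

*Proof.* Assumption 2 follows from the mixing condition, and (6) holds for some $\Lambda$. By Proposition 1, (7) holds for every $\kappa\in(0,1)$. Finally, $\beta\to1/2$ as $\kappa\to0$. □

This does not conflict with Theorem 3, because the constant here depends on $F$.

**Example 3.1 (Noisy chaotic maps).** Let $X_n=T_\theta(X_{n-1})+\lambda U_n$ modulo $1$, with standard Gaussian $U_n$ and $\lambda>0$. Let $T$ be any map that is $C^1$ in $(\theta,x)$, and let the potentials satisfy Assumption 1. The transition density is positive and $C^1$ in the starting point. So Assumption 2 holds, and Assumption 4 holds with $m_0=\alpha=1$. Theorem 2 applies whatever the Lyapunov exponents of $T_\theta$.

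**Example 3.2 (Degenerate noise).** For $X_n=T_\theta(X_{n-1},X_{n-2})+\lambda U_n$ modulo $1$, the Markov state $(X_n,X_{n-1})$ has no one-step transition density. Its two-step density is positive and $C^1$ in the starting point. Theorem 2 applies with $m_0=2$ and $\alpha=1$.

### 3.2 Comparison with truncated IPA

The gain over truncation is polynomial, even for analytic models. Take $d=2$, $G_n\equiv1$, $\eta_0$ uniform, $\theta=0$, standard Gaussian noise, and
$$F(x,u)=(x_1+\theta\sin2\pi x_1+\lambda u_1,\;2x_2+\theta+\lambda u_2),\qquad f(x)=\cos2\pi x_1+\cos2\pi x_2.$$
Differentiating only the last $L$ steps gives the tangent vector
$$Z=\Big(\sum_{k=1}^L\sin2\pi X_{n-k,1},\;2^L-1\Big).$$
With $\rho=e^{-2\pi^2\lambda^2}$, we have $\mathbb E[f'(X_n)Z]=-\pi\sum_{k=1}^L\rho^k$. For $n>L$, the average of $f'(X_n)Z$ over $N$ independent paths therefore has bias at least $\pi\rho^{L+1}$. The second coordinate gives it variance at least $2\pi^2(2^L-1)^2/N$.

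For any choice of $L$, its time-uniform $L^2$ error is thus at least of order
$$N^{-\log(1/\rho)/(2\log(2/\rho))}.$$
For $\lambda=0.05$ this is about $N^{-0.033}$. Theorem 2 gives $N^{-1/2}$ from the same simulator.

### 3.3 Remarks about the scope of the results

The exponents do not depend on $d$, but the constants in our proofs grow at least exponentially with $d$. The tuning also uses the constants in the assumptions. The theorems identify the achievable rate, and we make no claim about performance for moderate $N$.

As is usual for time-uniform results on filter derivatives [8], the state space is compact and the potentials are bounded above and below.

Theorem 3 concerns the class of Theorem 1, in which only first derivatives are controlled. It does not exclude better exponents under additional structure, and Theorem 2 is one such case.

## 4 Appendix

**Proposition 1 (Stability in $C^1$).** *Suppose that Assumptions 1 and 2 hold. In the statements below, $B$ may have to be enlarged.*

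1. *Inequality (7) implies $\|D_{p,n}\|\le C_0\varrho^{n-p}$ with $\varrho=\max(\kappa,\rho)^{1/2}$. Conversely, $\|D_{p,n}\|\le C\kappa^{n-p}$ with $\kappa<1$ implies (7).*
2. *Assumption 4 implies (7) for every $\kappa\in(0,1)$.*
3. *If $F_n=F$ and the transition kernel has a bounded Lebesgue density, then (7) holds for every $\kappa\in(0,1)$.*

*Proof.* 1. By (7), $\|D_{k,n}\|\le C$. Applying (7) to $D_{p,n}f=P_{p,k}D_{k,n}f$ and using Assumption 2 gives
$$\|D_{p,n}\|\le C\kappa^{k-p}+B^2\rho^{n-k}.$$
Take $k=\lfloor(p+n)/2\rfloor$. For the converse, write
$$P_{p,n}f=D_{p,n}f+\eta_n(f)P_{p,n}1,\qquad P_{p,n}1=1+\sum_{k=p}^{n-1}D_{p,k}(P_{k+1}1).$$
The last sum is bounded in $C^1$.

2. It suffices to find $m_0$ and $C_\kappa$ such that, for all $p$ and $f$,
$$\|P_{p,p+m_0}f\|_{C^1}\le\kappa^{m_0}\|f\|_{C^1}+C_\kappa\|f\|_\infty.\tag{20}$$
Indeed, since $\|P_{p,n}f\|_\infty\le B\|f\|_\infty$, iteration gives
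$$\|P_{p,p+jm_0}f\|_{C^1}\le\kappa^{jm_0}\|f\|_{C^1}+\frac{BC_\kappa}{1-\kappa^{m_0}}\|f\|_\infty.$$
The fewer than $m_0$ remaining steps have bounded norm. Under Assumption 4, (20) is Young's inequality.

3. We prove (20) with $m_0=2$. Let $M$ be the transition operator. Since its density is bounded, Cauchy-Schwarz shows that the maps
$$\Phi\mapsto\mathbb E[\Phi(F(x,U))F'(x,U)]$$
are bounded on $L^2(E;\mathbb R^d)$, uniformly in $x$. At $\Phi=g'$ their value is $(Mg)'(x)$.

If (20) fails for every $C_\kappa$, there are $p_j$ and $f_j$ with
$$\|f_j\|_{C^1}=1,\qquad\|f_j\|_\infty\to0,\qquad\|P_{p_j,p_j+2}f_j\|_{C^1}\ge\kappa^2.$$
The functions $g_j=G_{p_j+2}f_j/c_{p_j+2}$ are bounded in $C^1$ and tend to zero uniformly. Hence $g_j'\to0$ weakly in $L^2$. It follows that $(Mg_j)'\to0$ pointwise and boundedly, and so in $L^2$.

Therefore $\tilde g_j=G_{p_j+1}Mg_j/c_{p_j+1}$ tends to zero uniformly, and $\tilde g_j'\to0$ in $L^2$. Consequently $P_{p_j,p_j+2}f_j=M\tilde g_j$ tends to zero in $C^1$, a contradiction. □

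**Proposition 2 (Uniform error of the IPM).** *Under Assumptions 1 and 2, the bounds (4) hold.*

*Proof.* This is the standard telescoping argument of [7]. For bounded $g$, put
$$V_p(g)=\frac{c_p^N}{c_p}\eta_p^N(g)-\eta_{p-1}^N(P_pg).$$
By (1), conditionally on the past, its $L^q$ norm is at most $CN^{-1/2}\|g\|_\infty$.

Let $\Theta_p=\eta_p^N(D_{p,n}f)/\eta_p^N(P_{p,n}1)$. Then $\Theta_0=0$, $\Theta_n=\eta_n^N(f)-\eta_n(f)$, and $|\Theta_p|\le B^2\rho^{n-p}\|f\|_\infty$. Moreover,
$$\Theta_p-\Theta_{p-1}=\frac{V_p(D_{p,n}f-\Theta_{p-1}P_{p,n}1)}{(c_p^N/c_p)\,\eta_p^N(P_{p,n}1)}.$$
The denominator is at least $B^{-3}$, so this increment has $L^q$ norm at most $CN^{-1/2}\rho^{n-p}\|f\|_\infty$. Summation gives the first bound. The second follows from (1) and the first bound applied to $Q_n1$. □

**Proposition 3 (Properties of the grid).**

1. *We have $\|\Pi\|\le\pi/2$ and $\|\Delta f\|_\infty\le dh\|f\|_{C^1}$.*
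2. *For a point particle $\sigma$, the functional $\sigma\Pi$ is represented by at most $2^d+d2^{d-1}$ particles, of total mass at most $\frac\pi2|\sigma|$.*
3. *Inequality (8) holds. On a grid with $K$ nodes, a cloud of least mass can be computed in $O(K^2\log^2K)$ operations.*

*Proof.* Let $x$ lie in a grid cube, with local coordinates $t\in[0,1]^d$. Then $\Pi f(x)$ is a convex combination of the values of $f$ at the corners. Direct differentiation gives
$$\partial_i\Pi f(x)=\frac\pi2\sin(\pi t_i)\sum_e\lambda_e(x)\,e(f).\tag{21}$$
The sum runs over the edges of the cube in direction $i$, and the weights $\lambda_e(x)$ are nonnegative with sum one. Since $|e(f)|\le\|\partial_if\|_\infty$, claims 1 and 2 follow.

For claim 3, the first inequality in (8) holds for the mass of any cloud representing $a$. By linear programming duality,
$$\operatorname{cost}(a)=\min\Big\{\sum_e|w_e|:a=\sum_ew_ee\Big\}=\max\Big\{\sum_ya_y\phi_y:|\phi_y-\phi_{y'}|\le h\text{ for neighbors }y,y'\Big\}.$$
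Since $a(1)=0$, we may take a maximizer with $\phi_0=0$, so that $|\phi_y|\le d/2$. The function $f=\sum_y\phi_y\psi_y$ interpolates $\phi$, and (21) gives $\|f\|_{C^1}\le2d$. Thus $\operatorname{cost}(a)=a(f)\le2d\|a\|_*$.

The minimization is an uncapacitated minimum-cost flow problem with $K$ nodes and $K'=2dK$ arcs. Orlin's algorithm [18] solves such a problem in $O(K\log K\,(K'+K\log K))$ operations. □

**Proposition 4 (Information along a forest).** *Let signs $(\omega_i)$ on a finite forest have a law proportional to*
$$\prod_i\phi_i(\omega_i)\prod_{e=\{i,i'\}}(1+\tau_e\omega_i\omega_{i'}),\qquad\phi_i\ge0,\quad|\tau_e|\le1.$$
*If $i$ and $j$ are in different components, then $I(\omega_i;\omega_j)=0$. Otherwise $I(\omega_i;\omega_j)\le\prod_e\tau_e^2$, where the product runs over the path from $i$ to $j$.*

*Proof.* Different components are independent. Along a path the signs form a Markov chain. If one of them is deterministic, the two ends are independent. Otherwise, conditional expectations given a sign are affine in that sign. The correlation of the two ends is therefore the product of the correlations along the edges.

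Two adjacent signs $s,s'$ have a joint law of the form $a_sb_{s'}(1+\tau_ess')$, with $a_\pm,b_\pm\ge0$. Direct computation gives
$$\operatorname{Cov}(s,s')=16\tau_e\,a_+a_-b_+b_-,$$
$$\operatorname{Var}(s)=4a_+a_-\big[(b_++b_-)^2-\tau_e^2(b_+-b_-)^2\big]\ge16\,a_+a_-b_+b_-.$$
The same lower bound holds for $\operatorname{Var}(s')$. Hence $|\operatorname{Corr}(s,s')|\le|\tau_e|$.

Finally, mutual information is at most the $\chi^2$ divergence of the joint law from the product of its marginals. For two signs, this divergence is the squared correlation. □
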